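\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\lms}{\{\!\!\{}
\newcommand{\rms}{\}\!\!\}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Identity Effects in Graph Neural Networks:\\
Short Proofs and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning an identity effect means learning to decide whether the two parts of an
object are equal. D'Inverno, Brugiapaglia and Ravanelli studied this task for Graph
Neural Networks (GNNs) on two-letter words and on dicyclic graphs. Their main theorem
asserts that, after training by stochastic gradient descent, the distribution of a
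word's rating is unchanged when a suitable orthogonal map is applied to its second
letter. We show that this theorem is false as stated, so it has no proof at full
strength. It becomes true when the map is applied to both letters, and then has a
proof of a few lines. The corrected theorem gives the original conclusion at every
input where the original hypotheses imply it, and we exhibit a counterexample at
every other input. Their theorem on the Weisfeiler--Lehman coloring of dicyclic
graphs is correct, and we prove it in full in one paragraph. We also replace their
existence proof for a classifying GNN by an explicit network of width one.
\end{abstract}

\section{Introduction}\label{sec:intro}

Graph Neural Networks (GNNs) compute node representations by repeatedly passing
messages along edges \cite{scarselli}. What they can express is governed by the first
order Weisfeiler--Lehman (1--WL) test \cite{morris,xu}. What they learn from data is a
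separate matter, which can be probed with simple cognitive tasks \cite{marcus}. One
such task is the learning of \emph{identity effects}. A learner is told that words
such as $\mathsf{AA}$ and $\mathsf{BB}$ are well formed and that words such as
$\mathsf{AB}$ are not. It must then rate $\mathsf{YY}$ and $\mathsf{YZ}$, whose letters
it has never seen.

Brugiapaglia, Liu and Tupper \cite{blt} proved that multilayer perceptrons trained by
Stochastic Gradient Descent (SGD) from a Gaussian initialization fail at this task
when the letters are encoded orthogonally. D'Inverno, Brugiapaglia and Ravanelli
\cite{dbr} took up the problem for GNNs. Their main result \cite[Theorem~3.1]{dbr} is
an invariance statement, from which they deduce that GNNs fail too
\cite[Theorem~3.3]{dbr}. The argument unties the shared weights through an auxiliary
objective and follows each block of parameters through training. They also prove that
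the 1--WL test, and hence a GNN, can decide whether two cycles joined by an edge have
the same length \cite[Theorem~3.5 and Corollary~3.6]{dbr}. That argument builds a hash
function and computes the colors round by round.\footnote{All statement numbers and
comments concerning \cite{blt,dbr} refer to the arXiv versions.}

We ask: \emph{how much of this theory follows directly from symmetry?} Our
contributions are as follows.
\begin{itemize}
\item[(i)] We give a short proof of a corrected invariance theorem
(Theorem~\ref{th:inv}). It falls short of \cite[Theorem~3.1]{dbr} as stated, and
necessarily so: that statement has a counterexample at every input that we do not
cover (Proposition~\ref{prop:sharp}).
\item[(ii)] For two-letter words, we recover the equality of
\cite[Theorem~3.3]{dbr} for 24 of the 26 possible first letters
(Corollary~\ref{cor:words}). For the other two it is false, even with Gaussian
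initialization (Theorem~\ref{th:counter}).
\item[(iii)] We prove both results on dicyclic graphs in full
(Theorems~\ref{th:wl} and~\ref{th:gnn}), without constructing a hash function and
without appealing to the simulation of 1--WL by GNNs.
\end{itemize}

The tools are known. The orthogonal equivariance of gradient descent, which drives
Theorem~\ref{th:inv}, is used by Ng \cite{ng}, by Li, Zhang and Arora
\cite[Appendix~C]{lza}, and by Abbe and Boix-Adser\`a \cite{ab}. Its closest earlier
uses, for perceptrons and unseen symbols, are \cite[Theorem~4]{blt} and
\cite[Appendix~I]{boix}. The network of Theorem~\ref{th:counter} compares two branches
with shared weights, as Siamese networks do \cite{bromley}. Difference units for
identity rules appear in \cite{wk}, as does the observation that training leaves the
weights of unseen symbols untouched. Theorem~\ref{th:wl} rests on the standard
description of a stable coloring, and the recursion in Theorem~\ref{th:gnn} is a
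variant of Morgan's extended connectivity \cite{morgan}. GNNs of width one with
suitable analytic activations are known to match 1--WL in general \cite{bkr}. We are
not aware of an earlier correction of \cite[Theorem~3.1]{dbr}. None of these works is
needed to check our proofs.

We fix notation and recall the claim of \cite{dbr} in \S\ref{sec:notation}. All
results are stated and proved in \S\ref{sec:theory}, and \S\ref{sec:conclusions}
closes with open questions.

\section{Notation and background}\label{sec:notation}

\subsection{Graph Neural Networks}

Graphs are finite, simple and undirected, and $\mathcal N_z$ is the set of neighbors of
a node $z$. As in \cite{dbr,morris}, a GNN starts from node features $h_z^{(0)}$ and
computes
\begin{equation}\label{eq:gnn}
h_z^{(t+1)}=\sigma\Big(W_{\mathrm{upd}}^{(t+1)}h_z^{(t)}
+W_{\mathrm{agg}}^{(t+1)}\sum_{z'\in\mathcal N_z}h_{z'}^{(t)}+\beta^{(t+1)}\Big),
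\end{equation}
where $\sigma$ acts entrywise. A readout function turns the states of the last layer
into a real number, called the \emph{rating}.

\subsection{The Weisfeiler--Lehman test}

Starting from a constant coloring $c^{(0)}$, the 1--WL test lets $c^{(t+1)}(z)$ be an
injective function of $c^{(t)}(z)$ and the multiset
$\lms c^{(t)}(z'):z'\in\mathcal N_z\rms$. Each round refines the partition into color
classes, and the test stops when the partition no longer changes. The resulting
\emph{stable coloring} $c$ therefore satisfies
\begin{equation}\label{eq:stable}
c(z_1)=c(z_2)\quad\Longrightarrow\quad
\lms c(z):z\in\mathcal N_{z_1}\rms=\lms c(z):z\in\mathcal N_{z_2}\rms .
\end{equation}
In particular, nodes of equal color have equal degree. By induction on $t$, graph
automorphisms preserve the colors $c^{(t)}$. When the features are constant, they also
preserve the states $h^{(t)}$.

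\subsection{Learners trained via SGD}\label{subsec:sgd}

An input $x=(u,v)\in\R^d\times\R^d$ is viewed as a single edge whose endpoints have
features $u$ and $v$. On this graph, every GNN \eqref{eq:gnn} whose first layer has
width $d$ is a model of the form
\begin{equation}\label{eq:model}
\varphi(\Theta;u,v)=f(B,\,Gu+Hv,\,Hu+Gv),\qquad \Theta=(B,G,H).
\end{equation}
Here $G,H\in\R^{d\times d}$ are the weights of the first layer, $B$ collects the other
parameters, and $f$ is a measurable real function. The parameter space carries the
entrywise Euclidean inner product.

Given a dataset $D=\{((u_j,v_j),r_j)\}_{j=1}^N$, a loss $\ell$, a regularizer
$\mathcal R$ and $\lambda\ge0$, SGD draws a random $\Theta_0$ and performs the steps
\begin{equation}\label{eq:sgd}
\Theta_{i+1}=\Theta_i-\eta_i\nabla F_{J_i}(\Theta_i),\qquad
F_J(\Theta)=\sum_{j\in J}\ell\big(\varphi(\Theta;u_j,v_j),r_j\big)+\lambda\mathcal R(B),
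\end{equation}
for $0\le i<k$. The batch objectives are assumed differentiable. The \emph{schedule}
$(J_i,\eta_i)_{i<k}$ of batches and step sizes may be random, but is independent of
$\Theta_0$. This convention is explicit in \cite[\S2.3]{blt} and tacit in \cite{dbr}.
The learner is $L(D,x)=\varphi(\Theta_k;u,v)$, and $\eqd$ denotes equality in
distribution.

Consider the following hypotheses on a matrix $T\in\R^{d\times d}$, called $T_2$ in
\cite{dbr}:
\begin{itemize}
\item[(A1)] $T$ is orthogonal and symmetric;
\item[(A2)] $Tu_j=u_j$ and $Tv_j=v_j$ for all $j$;
\item[(A3)] $B_0,G_0,H_0$ are independent, $G_0T\eqd G_0$ and $H_0T\eqd H_0$.
\end{itemize}
With $\tau(u,v)=(u,Tv)$, the assertion of \cite[Theorem~3.1]{dbr} is that (A1)--(A3)
imply $L(D,x)\eqd L(\tau(D),\tau(x))$ for every $x$. By (A2), applying $\tau$ to the
training inputs leaves $D$ unchanged. The asserted conclusion is thus
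\begin{equation}\label{eq:claim}
L(D,(u,v))\eqd L(D,(u,Tv)).
\end{equation}

\section{Theoretical analysis}\label{sec:theory}

In \S\ref{subsec:words} we prove the corrected invariance theorem, determine the inputs
at which \eqref{eq:claim} is valid, and specialize to two-letter words. Dicyclic graphs
are treated independently in \S\ref{subsec:cycles}.

\subsection{What GNNs cannot distinguish: the invariance theorem}\label{subsec:words}

Since $u$ and $v$ are multiplied by the same matrices, transforming those matrices
transforms both letters at once. This is the symmetry that training preserves.

\begin{theorem}[Invariance under a simultaneous transformation]\label{th:inv}
Under \textnormal{(A1)--(A3)},
\[
L(D,(u,v))\eqd L(D,(Tu,Tv))\qquad\text{for all }u,v\in\R^d.
\]
Moreover, \eqref{eq:claim} holds whenever $Tu=u$ or $Tv=v$.
\end{theorem}

\begin{proof}
The linear map $S(B,G,H)=(B,GT,HT)$ is orthogonal, and \eqref{eq:model} gives
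\begin{equation}\label{eq:key}
\varphi(S\Theta;u,v)=\varphi(\Theta;Tu,Tv).
\end{equation}
By (A2), $F_J\circ S=F_J$ for every batch $J$, so
$\nabla F_J(S\Theta)=S\nabla F_J(\Theta)$. Hence SGD started at $S\Theta_0$, with the
same schedule, ends at $S\Theta_k$. By (A3), $S\Theta_0\eqd\Theta_0$, and both are
independent of the schedule. Therefore $S\Theta_k\eqd\Theta_k$, and \eqref{eq:key}
yields the first assertion. If $Tu=u$, that assertion is \eqref{eq:claim}. If $Tv=v$,
then \eqref{eq:claim} is trivial.
\end{proof}

The proof does not use the symmetry of $T$, and it applies verbatim to rectangular $G$
and $H$. We next show that its condition on the input cannot be weakened.

\begin{proposition}[Failure at all remaining inputs]\label{prop:sharp}
Let $T$ and $D$ satisfy \textnormal{(A1)} and \textnormal{(A2)}, and suppose that
$Tu\ne u$ and $Tv\ne v$. There are a polynomial $f$ and an initialization satisfying
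\textnormal{(A3)} such that \eqref{eq:claim} fails for all differentiable $\ell$ and
$\mathcal R$, all $k$ and all schedules.
\end{proposition}

\begin{proof}
Choose $\xi$ orthogonal to neither of the nonzero vectors $(I-T)u$ and $(I-T)v$, and
set $w=(I-T)\xi$. By (A1) and (A2),
\[
w^\top T=-w^\top,\qquad w^\top u_j=w^\top v_j=0\ \text{ for all } j,\qquad
\gamma:=(w^\top u)(w^\top v)\ne0 .
\]
Take $f(B,p,q)=p^\top q$, $B_0=0$, $H_0=0$ and $G_0=\varepsilon e w^\top$, where $e$ is
a fixed unit vector and $\varepsilon$ is a uniform random sign. Then
$G_0T=-G_0\eqd G_0$, so (A3) holds. With these weights every training input gives
$p=q=0$, where the gradient of $f$ vanishes. Thus SGD never changes $G$ or $H$. It
follows that $L(D,(u,v))=\gamma$ and $L(D,(u,Tv))=-\gamma$.
\end{proof}

\begin{remark}[The invalid step in the original argument]\label{rem:gap}
The last display in the proof of \cite[Theorem~3.1]{dbr} replaces the trained matrices
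$G,H$ by $GT,HT$ where they multiply $v$, but keeps them where they multiply $u$.
Equality in distribution does not allow one to replace only some occurrences of a
random variable. Indeed, $G\eqd GT$ does not imply $(G,G)\eqd(G,GT)$, as the latter
forces $G=GT$ almost surely.
\end{remark}

\subsubsection{Application to identity effects}

Encode the alphabet by an orthonormal basis $e_{\mathsf A},\dots,e_{\mathsf Z}$ of
$\R^{26}$, and identify the word $\mathsf{xy}$ with $(e_{\mathsf x},e_{\mathsf y})$. Let
$D$ consist of words containing neither $\mathsf Y$ nor $\mathsf Z$, labeled $1$ if
their letters agree and $0$ otherwise. The reflection
\[
T=I-(e_{\mathsf Y}-e_{\mathsf Z})(e_{\mathsf Y}-e_{\mathsf Z})^\top
\]
exchanges $e_{\mathsf Y}$ and $e_{\mathsf Z}$ and fixes the other letters. It satisfies
(A1) and (A2), so Theorem~\ref{th:inv} specializes as follows.

\begin{corollary}[Unseen letters are interchangeable]\label{cor:words}
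Under \textnormal{(A3)}, we have $L(D,\mathsf{xY})\eqd L(D,\mathsf{xZ})$ for every
letter $\mathsf x\notin\{\mathsf Y,\mathsf Z\}$. Furthermore,
$L(D,\mathsf{YY})\eqd L(D,\mathsf{ZZ})$ and $L(D,\mathsf{YZ})\eqd L(D,\mathsf{ZY})$.
\end{corollary}

Each of these equalities relates two words with the same correct label, so none of them
prevents correct classification. The impossibility claimed in \cite[Theorem~3.3]{dbr}
comes from allowing $\mathsf x\in\{\mathsf Y,\mathsf Z\}$ in the first equality.
Proposition~\ref{prop:sharp} refutes these two cases with a degenerate initialization.
They also fail with the standard one.

\begin{theorem}[A GNN that separates $\mathsf{YY}$ from $\mathsf{YZ}$]\label{th:counter}
Consider the one-layer GNN \eqref{eq:gnn} with node states
\[
h_1=\tanh(Gu+Hv+B),\qquad h_2=\tanh(Hu+Gv+B)
\]
and readout $\exp(-\|h_1-h_2\|^2)$. Let $B_0=0$, and let all entries of $G_0$ and $H_0$
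be independent centered Gaussians with a common positive variance. Train on $D$ with the
square loss and $\lambda=0$, for any number of steps and with any schedule. Then
\textnormal{(A1)--(A3)} hold, and
\begin{itemize}
\item[\textnormal{(a)}] $L(D,\mathsf{xx})=1$ for every letter $\mathsf x$;
\item[\textnormal{(b)}] $L(D,\mathsf{xy})<1$ almost surely if $\mathsf x\ne\mathsf y$
and at least one of these letters is $\mathsf Y$ or $\mathsf Z$.
\end{itemize}
\end{theorem}

\begin{proof}
Hypothesis (A3) follows from the orthogonal invariance of isotropic Gaussian vectors.
Put $M_i=G_i-H_i$. As $\tanh$ is injective, the rating of $(u,v)$ is $1$ if $M_ku=M_kv$
and is smaller otherwise. This proves (a).

For (b), the criterion is symmetric in $u$ and $v$, so assume that $v$ is
$e_{\mathsf Y}$ or $e_{\mathsf Z}$. The projection $P=I-vv^\top$ fixes $u$ and all
training letters. Hence the orthogonal projection $\Pi(B,G,H)=(B,GP,HP)$ satisfies
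$F_J=F_J\circ\Pi$, and so $\nabla F_J(\Theta)=\Pi\nabla F_J(\Pi\Theta)$. Thus SGD leaves
$\Theta-\Pi\Theta$ unchanged, and $\Pi\Theta_k$ is determined by $\Pi\Theta_0$ and the
schedule. In particular $M_kv=M_0v$, while $M_ku=M_kPu$ is determined by $\Pi\Theta_0$
and the schedule. Since $Pv=0$, the nondegenerate Gaussian vector $M_0v$ is independent
of this pair. It therefore equals $M_ku$ with probability zero.
\end{proof}

\begin{remark}[On the scope of Theorem~\ref{th:counter}]
The comparison of the two nodes is built into the readout, and we claim no margin
in (b). The theorem refutes a statement about all GNNs of the form \eqref{eq:gnn}. It
does not contradict the poor generalization measured in \cite{dbr} for particular
architectures. With $H$ deleted, the same proof refutes the analogous statement
\cite[Theorem~5]{blt} on recurrent models $f(B,Gu,Gv)$. The result on perceptrons
\cite[Theorem~4]{blt} is unaffected, because there the weights acting on $v$ can be
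transformed separately from those acting on $u$.
\end{remark}

\subsection{What GNNs can distinguish: dicyclic graphs}\label{subsec:cycles}

For $m,n\ge3$, the \emph{dicyclic graph} $[m,n]$ consists of two disjoint cycles
\[
a=a_0,a_1,\dots,a_m=a\qquad\text{and}\qquad b=b_0,b_1,\dots,b_n=b,
\]
together with the edge $ab$. The nodes $a$ and $b$ have degree three, and all others
have degree two. The graph is \emph{symmetric} if $m=n$. The next statement is
\cite[Theorem~3.5]{dbr}. To prove it, we walk around the two cycles in step.

\begin{theorem}[The 1--WL test detects symmetry]\label{th:wl}
The stable coloring $c$ of $[m,n]$ satisfies $c(a)=c(b)$ if and only if $m=n$.
\end{theorem}

\begin{proof}
If $m=n$, an automorphism exchanges $a$ and $b$. Conversely, let $c(a)=c(b)$ and assume
$m\le n$. By \eqref{eq:stable}, some neighbor of $b$ has the color of $a_1$. That
neighbor has degree two, so we may number the second cycle so that it is $b_1$. Now
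suppose that $0<i<m$, $c(a_{i-1})=c(b_{i-1})$ and $c(a_i)=c(b_i)$. Then
\eqref{eq:stable} reads
\[
\lms c(a_{i-1}),c(a_{i+1})\rms=\lms c(b_{i-1}),c(b_{i+1})\rms,
\]
and cancellation gives $c(a_{i+1})=c(b_{i+1})$. By induction, $c(b_m)=c(a_m)=c(a)$. So
$b_m$ has degree three, which forces $m=n$.
\end{proof}

In \cite[Corollary~3.6]{dbr}, a classifying GNN is obtained from this theorem and the
simulation theorem of \cite{morris}, with a depth that depends on the cycle lengths. In
fact, it suffices to take width one and to set every weight to $1$.

\begin{theorem}[An explicit GNN detects symmetry]\label{th:gnn}
On $[m,n]$, consider the GNN
\[
h_z^{(0)}=1,\qquad
h_z^{(t+1)}=\operatorname{ReLU}\Big(h_z^{(t)}+\sum_{z'\in\mathcal N_z}h_{z'}^{(t)}\Big).
\]
If $m=n$, then $h_a^{(t)}=h_b^{(t)}$ for all $t$. If $m<n$, then
$h_a^{(t)}\ge h_b^{(t)}+1$ for all $t>m$. Hence, on all dicyclic graphs with
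$m,n\le K$, the readout $\operatorname{ReLU}\big(1-|h_a^{(K)}-h_b^{(K)}|\big)$ equals
$1$ if $m=n$ and $0$ otherwise.
\end{theorem}

\begin{proof}
All states are positive integers, so the activation has no effect. The case $m=n$
follows from the automorphism exchanging $a$ and $b$. Let $m<n$. Write $p_i$ and $q_j$
for the states of $a_i$ and $b_j$ at a given layer, and use primes for the next layer.
Reflecting each cycle shows that $p_i=p_{m-i}$ and $q_j=q_{n-j}$. Thus, for $0<i<m$ and
$0<j<n$,
\begin{align*}
p_0'&=p_0+2p_1+q_0, & p_i'&=p_{i-1}+p_i+p_{i+1},\\
q_0'&=q_0+2q_1+p_0, & q_j'&=q_{j-1}+q_j+q_{j+1}.
\end{align*}
We claim that at every layer
\begin{equation}\label{eq:compare}
p_i\ge q_j\qquad\text{whenever }0\le i\le m\text{ and }0\le j-i\le n-m.
\end{equation}
This holds at layer $0$. For the inductive step, if $0<i<m$, compare the sums $p_i'$ and
$q_j'$ term by term. If $i=j=0$, use $p_0'-q_0'=2(p_1-q_1)$. If $i=0<j$, then
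\begin{equation}\label{eq:strict}
p_0'>p_0+p_1+p_1\ge q_{j-1}+q_j+q_{j+1}=q_j'.
\end{equation}
The case $i=m$ reduces to $i=0$ by the reflection $(i,j)\mapsto(m-i,n-j)$. This proves
\eqref{eq:compare}.

Taking $j=n-m$ in \eqref{eq:strict} and reflecting, we get $p_m-q_m\ge1$ at every layer
$t\ge1$. The recursions and \eqref{eq:compare} also give
$p_i'-q_i'\ge p_{i+1}-q_{i+1}$ for $0\le i<m$. Applying this $m$ times yields
$p_0-q_0\ge1$ at every layer $t>m$. Finally, if $m\ne n$ and $m,n\le K$, then
$K>\min\{m,n\}$, which gives the assertion on the readout.
\end{proof}

For example, on $[3,4]$ the pair $(h_a^{(t)},h_b^{(t)})$ takes the values $(1,1)$,
$(4,4)$, $(14,14)$, $(48,48)$ and $(164,162)$ for $t=0,\dots,4$.

\begin{remark}[The depth must grow]
A bound on the cycle lengths is needed, here as in \cite{dbr}. After $K$ layers, the
state of a node depends only on its rooted ball of radius $K$. If both cycles have
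length at least $2K+2$, this ball is determined by the distance from the node to
$\{a,b\}$, and it is the same path for all distances above $K$. Two nodes are at
distance $0$, and four are at each distance $1,\dots,K$. For $m\ge2K+3$, the graphs
$[m,m]$ and $[m-1,m+1]$, which have equally many nodes, therefore have the same multiset
of final states and the same states at $a$ and $b$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

Under the hypotheses of \cite[Theorem~3.1]{dbr}, one orthogonal change of parameters
shows that the distribution of the rating is invariant under $(u,v)\mapsto(Tu,Tv)$.
Those hypotheses guarantee invariance under $(u,v)\mapsto(u,Tv)$ exactly when $T$ fixes
$u$ or $v$. In particular, orthogonal encodings alone do not prevent a GNN from
separating $\mathsf{YY}$ from $\mathsf{YZ}$. On dicyclic graphs, symmetry is detected by
cancellation in the stable coloring, and also by a GNN that only adds integers.

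Two questions remain. The first is to find conditions on the architecture and on the
scale of the initialization that explain the failures observed on two-letter words in
\cite{dbr}. The second is to determine when training on short cycles produces a layer
that, like the one in Theorem~\ref{th:gnn}, handles longer cycles simply by being
iterated further.

\end{document}
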